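# Interpolation in hybrid tense logic with definite descriptions beyond elementary frame classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Indrzejczak and Zawidzki's interpolation theorem for constant-domain first-order hybrid tense logic with definite descriptions to logics that no elementary class of frames determines. Call a frame *long* if its time is linear, has no last instant, and has cofinality above the size of every finitely iterated power set of its object domain. Craig interpolation holds over every elementary class, over the long frames of every elementary class, and over the union of one class of each kind. Interpolants are computable if the frame conditions are recursively enumerable. In two settings no other logic has interpolation: classes that restrict time only, and classes of linear frames, with no last instant and with infinite domains, in which membership depends only on first-order theory, cofinality and domain size.

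## 1 Introduction

Hybrid logic equips a modal language with means of referring to the points of a model. Nominals name points, the satisfaction operator $@$ moves evaluation to a named point, and the binder $\downarrow$ gives a name to the current one. In a first-order tense language these devices can be joined by definite descriptions, both of objects and of instants. The resulting logic $\mathsf{FOHL}^{\mathsf{F,P}}_{\lambda,\iota}$ was introduced by Indrzejczak and Zawidzki (2024). Its frames consist of a flow of time and a constant domain of objects.

One attraction of hybrid languages is interpolation. Fine (1979) showed that this property fails in many quantified modal logics. Areces, Blackburn and Marx (2001, 2003) recovered it with $@$ and $\downarrow$, for frame classes definable in the bounded fragment of first-order logic, and Blackburn and Marx (2003) gave a constructive proof. Indrzejczak and Zawidzki extended the theorem to descriptions, over all frames and over elementary classes closed under point-generated subframes. Găină, Badia and Kowalski (2022) studied the related Robinson property in many-sorted hybrid logics. Other recent work concerns propositional logics that lack interpolation, such as those of linear frames (Kurucz, Wolter, & Zakharyaschev, 2023) and binder-free hybrid logics (Jung, Kołodziejski, & Wolter, 2026). We know of no earlier interpolation theorem for a first-order hybrid logic that is not determined by an elementary class.

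In this paper we prove such a theorem, together with two converses. Consider linear time without a last instant. Let $\lambda$ be its cofinality and $\kappa$ the number of objects. The frame is *long* if $\lambda$ exceeds each of $\kappa,2^\kappa,2^{2^\kappa},\dots$. The results are as follows.

1. Interpolation holds over the union of any elementary class with the long frames of any elementary class (Theorem 10). Either part may be empty. The logic of the second part alone is not that of an elementary class, provided some frame in it has an infinite domain (Proposition 3).
2. Over an arbitrary class of flows, with all domains allowed, interpolation holds exactly when the logic is that of an elementary class (Theorem 12).
3. Suppose a class consists of linear frames with no last instant and with infinite domains, and membership depends only on first-order theory, $\lambda$ and $\kappa$. Then it has interpolation exactly when its logic is one of those in item 1 (Theorem 14). For fixed infinite $\kappa$ and infinite regular $\lambda$, the class of all such frames has interpolation if and only if $\lambda\le\kappa$ or $\lambda>\beth_\omega(\kappa)$ (Corollary 15).

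The elementary case of item 1 is easy once one notices that the language is as expressive as two-sorted first-order logic. The main work concerns long frames. We axiomatise their logic by sentences saying that history repeats itself. We then show that histories which repeat in two vocabularies separately can be spliced into one that repeats in both at once.

Several tools are borrowed. The treatment of repetition adapts the Ramsey factorisations of Büchi (1962) and the composition method and merging argument of Shelah (1975). The bound $\beth_\omega$ also occurs in Vaught's (1965) two-cardinal theorem. In the converses we place structures side by side, a familiar way of exploiting interpolation and Robinson consistency in abstract model theory (Makowsky & Shelah, 1979; Mundici, 1981). Lemma 13 follows the pattern of Keisler's counterexample for the quantifier "uncountably many" (see Väänänen, 2025).

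Section 2 fixes the language and the classes of frames. Section 3 introduces the recurrence axioms, and Section 4 proves their soundness and completeness. Section 5 contains the interpolation theorem and its converses. Section 6 closes with some open problems.

## 2 Preliminaries

A *flow* is a pair $(T,\prec)$, where $T$ is a non-empty set of *instants* and $\prec$ is a binary relation on it. A *frame* $(T,\prec,D)$ adds a non-empty *domain* $D$ of *objects*. A *vocabulary* is a finite set of predicates, nominals and individual constants. A *model* on a frame interprets nominals as instants, constants as objects, and each $n$-ary predicate, at each instant, as a subset of $D^n$. Free variables are treated as nominals or constants.

A model is also a two-sorted first-order structure, with equality on both sorts, in which an $n$-ary predicate $Q$ is a relation $Q(t,x_1,\dots,x_n)$. The following translation lists the formulas of $\mathsf{FOHL}^{\mathsf{F,P}}_{\lambda,\iota}$ and gives their truth conditions at an instant $t$. It commutes with the Boolean connectives and with $\exists x$, and it leaves object equalities unchanged.

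$$
\begin{aligned}
\mathrm{ST}_t(Q(\bar\eta))&:=Q(t,\bar\eta),\\
\mathrm{ST}_t(\mathbf i)&:=(t=\mathbf i),\\
\mathrm{ST}_t(\mathsf F\varphi)&:=\exists s\,(t\prec s\wedge \mathrm{ST}_s\varphi),\\
\mathrm{ST}_t(\mathsf P\varphi)&:=\exists s\,(s\prec t\wedge \mathrm{ST}_s\varphi),\\
\mathrm{ST}_t({\downarrow_{\mathbf x}}\varphi)&:=\exists\mathbf x\,(\mathbf x=t\wedge \mathrm{ST}_t\varphi),\\
\mathrm{ST}_t(\iota\mathbf x\varphi)&:=\forall s\,(\mathrm{ST}_s({\downarrow_{\mathbf x}}\varphi)\leftrightarrow s=t),\\
\mathrm{ST}_t(@_{\xi}\varphi)&:=\exists s\,(\mathrm{ST}_s\xi\wedge \mathrm{ST}_s\varphi),\\
\mathrm{ST}_t((\lambda x\psi)(\eta))&:=\exists x\,(x=\eta\wedge \mathrm{ST}_t\psi),\\
\mathrm{ST}_t((\lambda x\psi)(\iota y\varphi))&:=\exists x\,(\forall y\,(\mathrm{ST}_t\varphi\leftrightarrow y=x)\wedge \mathrm{ST}_t\psi).
\end{aligned}
$$

Here $\eta$ is an object variable or constant, $\mathbf i$ is a nominal or tense variable, and $\xi$ has the form $\mathbf i$ or $\iota\mathbf x\psi$. Bound variables are renamed to avoid clashes. The duals of $\mathsf F$ and $\mathsf P$ are $\mathsf G$ and $\mathsf H$. The word *sentence* will always refer to the first-order language.

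For a class $K$ of frames, $\mathrm{Log}(K)$ is the set of hybrid formulas true at all instants of all models over $K$. We say that $K$ *has interpolation* if, whenever $\varphi\to\psi\in\mathrm{Log}(K)$, there is a $\chi$ with $\varphi\to\chi,\ \chi\to\psi\in\mathrm{Log}(K)$ whose predicates, nominals and constants occur in both $\varphi$ and $\psi$. A *separator* of sentences $\alpha,\beta$ over $K$ is a sentence in their shared vocabulary that is true in all models of $\alpha$ over $K$ and false in all models of $\beta$ over $K$. It may always use $\prec$, equality and both sorts.

**Lemma 1.** *Every first-order formula $\alpha(t)$ can be effectively translated into a hybrid formula with the same vocabulary that holds exactly at the instants satisfying $\alpha$. Consequently, $K$ has interpolation if and only if any two sentences with no common model over $K$ have a separator over $K$.*

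*Proof.* With $\mathbf x,\mathbf y$ fresh, put
$$\mathsf A\varphi:=\varphi\wedge{\downarrow_{\mathbf y}}\,\iota\mathbf x(\mathbf y\vee\neg\varphi).$$
The second conjunct says that no instant other than the current one falsifies $\varphi$. So $\mathsf A\varphi$ says that $\varphi$ holds everywhere. Regard variables for instants as tense variables. Replace $Q(s,\bar\eta)$ by $@_sQ(\bar\eta)$, $s\prec r$ by $@_s\mathsf Fr$, $s=r$ by $@_sr$, and $\forall s$ by $\mathsf A{\downarrow_s}$. By induction, the result has the truth value of the original at every point of evaluation. Prefixing $\downarrow_t$ proves the first claim.

Suppose separators exist and $\varphi\to\psi\in\mathrm{Log}(K)$. For a fresh nominal $c$, separate $\mathrm{ST}_c\varphi$ from $\neg\mathrm{ST}_c\psi$, and translate the separator back with $c$ in the role of $t$. Conversely, if $\chi$ interpolates between the translations of $\alpha$ and $\neg\beta$, then $\forall t\,\mathrm{ST}_t\chi$ separates $\alpha$ from $\beta$. ⊣

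The definition of $\mathsf A$ adapts a simulation of the universal modality due to Wałęga and Zawidzki (2024). The rest is the usual hybrid translation (Blackburn & Seligman, 1995).

**Example 1.** For nullary $Q,S$, the valid formula $(\iota\mathbf xQ)\wedge S\to@_{\mathbf j}(Q\to S)$ has the interpolant $\mathsf A(Q\to S)$. The clause that Indrzejczak and Zawidzki give for their rule $({\iota_2^t}')$ combines the branch interpolants $\neg@_{\mathbf j}Q$ and $@_{\mathbf j}S$ into ${\downarrow_{\mathbf x}}(\neg@_{\mathbf x}Q\vee@_{\mathbf x}S)$. This is equivalent to $Q\to S$ and is too weak, so the clause needs a quantifier over instants. Their theorem itself follows from Lemma 1 and Craig's theorem. We do not rely on their proof.

A sentence is *pure* if its vocabulary is empty. For a pure theory $\Theta$, $\mathrm{Mod}(\Theta)$ is the class of frames satisfying it, and classes of this form are *elementary*. We write $\mathrm{Th}$ for the first-order theory of a structure or of a class.

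From now on, a frame or model is called *linear* if $\prec$ is a strict linear order **without a last element**. Put $\beth_0(\kappa)=\kappa$, $\beth_{n+1}(\kappa)=2^{\beth_n(\kappa)}$ and $\beth_\omega(\kappa)=\sup_n\beth_n(\kappa)$. A linear frame is

- *short* if $\mathrm{cf}(T)\le|D|$;
- *long* if $\mathrm{cf}(T)>\beth_n(|D|)$ for all $n<\omega$;
- *intermediate* otherwise.

Every linear frame with a finite domain is long. For infinite $D$, being long means $\mathrm{cf}(T)>\beth_\omega(|D|)$, since the latter cardinal is singular. We write $\mathrm{Long}(\Theta)$ for the class of long frames in $\mathrm{Mod}(\Theta)$.

Besides compactness, the Löwenheim–Skolem theorems and Ramsey's theorem, we use the following standard results. *Rank* means quantifier rank.

**Fact 1.**

(a) Two sentences with no common model have a separator over all frames, computable from a cut-free refutation of their conjunction (Craig, 1957; Feferman, 1968).

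(b) In a finite vocabulary there are finitely many sentences of rank at most $q$, up to equivalence. Two models agree on them exactly when Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game. In particular, frames with infinite domains are elementarily equivalent exactly when their flows are.

(c) A consistent theory in a finite vocabulary has a countable *recursively saturated* model. Such a model realises every recursive set of formulas, in one variable and with finitely many parameters, that is finitely satisfiable in it (Barwise & Schlipf, 1976).

(d) A *discrete ray* is a linear order with a first element, in which every element has an immediate successor and every element but the first has an immediate predecessor. All discrete rays are elementarily equivalent (see Rosenstein, 1982). For infinite regular $\lambda$, the order $\omega$ followed by $\lambda$ copies of $\mathbb Z$ is a discrete ray of cofinality $\lambda$.

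**Lemma 2.** *Let $\delta$ be a limit ordinal and $\kappa\ge|\delta|$. Every linear model with an infinite domain is elementarily equivalent to one with exactly $\kappa$ objects, at most $\kappa$ instants, and a cofinal set of instants of order type $\delta$. In particular, every linear order without a last element is elementarily equivalent to one with a cofinal subset of type $\delta$.*

*Proof.* Start from an equivalent model $M_0$ of size $\kappa$ with $\kappa$ objects. Build a continuous elementary chain $(M_\xi)_{\xi<\delta}$ of models of size $\kappa$, using compactness to put into $M_{\xi+1}$ an instant $t_\xi$ later than all instants of $M_\xi$. The $t_\xi$ are cofinal in the union. ⊣

**Proposition 3.** *The formula*
$$\forall x\,\mathsf{FG}\,Q(x)\to\mathsf{FG}\,\forall x\,Q(x)\tag{B}$$
*is valid on a linear frame if and only if the frame is not short. If a pure theory $\Theta$ holds in some linear frame with an infinite domain, then $\mathrm{Log}(\mathrm{Long}(\Theta))$ is not the logic of any elementary class.*

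*Proof.* If $|D|<\mathrm{cf}(T)$, choose for each object an instant witnessing the antecedent. A common upper bound of these instants witnesses the consequent. If the frame is short, take a map $x\mapsto t_x$ with cofinal range and let $Q(x)$ hold exactly after $t_x$. This refutes (B).

For the second claim, Lemma 2 applied to the flow gives a frame $F\in\mathrm{Long}(\Theta)$ with a countably infinite domain. Suppose $\mathrm{Mod}(\Theta')$ has the same logic as $\mathrm{Long}(\Theta)$. By Lemma 1, $F$ satisfies $\Theta'$. So does a countable elementary subframe of $F$, which is short and refutes (B). This is a contradiction. ⊣

## 3 Recurrence Axioms

### 3.1 Words and lassos

Fix a vocabulary $\sigma$ and a domain $D$. A *letter* assigns a subset of $D^n$ to each $n$-ary predicate of $\sigma$. A *word* is a linear order whose positions carry letters. Thus a linear model is a word together with values for its nominals and constants, and each interval $[t,s)$ of it is a word. We write $uv$ for concatenation and $v^I$ for the sum of copies of $v$ indexed by a linear order $I$.

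For words $u,v$ over the same domain, and tuples $\bar r,\bar r'$ of their positions, define:

- $(u,\bar r)\equiv^\sigma_0(v,\bar r')$ if $r_i\mapsto r'_i$ is an order isomorphism between the tuples and corresponding positions carry identical $\sigma$-letters;
- $(u,\bar r)\equiv^\sigma_{q+1}(v,\bar r')$ if the pairs are $\equiv^\sigma_0$-related, and every extension of either tuple by one position is $\equiv^\sigma_q$-related to some extension of the other.

For empty tuples we write $u\equiv_q^\sigma v$. This is the $q$-round game on words in which the objects are held fixed. The relations become finer as $q$ or $\sigma$ grows.

**Lemma 4.**

1. *If $u_i\equiv_q^\sigma v_i$ for all $i$ in a linear order $I$, then $\sum_Iu_i\equiv_q^\sigma\sum_Iv_i$.*
2. *Let the models $uv$ and $uv'$ have the same domain and the same values of constants and nominals, the latter lying in $u$. If $v\equiv^\sigma_qv'$, then the models agree on $\sigma$-sentences of rank at most $q$.*
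3. *If there are finitely many letters, then $\equiv_q^\sigma$ has finitely many classes. If $D$ is infinite, it has at most $\beth_{q+1}(|D|)$ classes.*
4. *In linear models, $([t,s),\bar r)\equiv_q^\sigma([t',s'),\bar r')$ is expressed by a first-order $\sigma$-formula, computable from $\sigma$, $q$ and the length of the tuples.*

*Proof.* For (1), Duplicator plays in each summand separately. For (2), she copies moves in $D$ and in $u$, and follows her strategy on $v,v'$.

For (3), fix the length of the tuple. At level $0$ there are finitely many classes in the first case and at most $2^{|D|}$ in the second. A class at level $q+1$ is determined by a class at level $0$ and a set of classes at level $q$. Induction gives the bounds.

For (4), identity of the letters at $r$ and $r'$ is expressed by $\bigwedge_{Q\in\sigma}\forall\bar x\,(Q(r,\bar x)\leftrightarrow Q(r',\bar x))$. The inductive clause only adds quantifiers over the two intervals. ⊣

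A *lasso* is a model of the form $uv^\omega$, where $v$ has a first position and all nominals are interpreted in $u$. Both $u$ and $v$ may be infinite.

**Lemma 5.** *A lasso $uv^\omega$ is elementarily equivalent to $uv^I$ for every discrete ray $I$, and hence to a model on a long frame. If its domain is infinite, then for all infinite $\kappa$ and infinite regular $\lambda$ it is elementarily equivalent to a model with $\kappa$ objects and time of cofinality $\lambda$.*

*Proof.* Regard $uv$ as a model in which the first position of $v$ is named, and let $u'v'$ be elementarily equivalent to it, possibly over another domain. We claim that $uv^\omega$ and $u'(v')^I$ are elementarily equivalent.

For a given number of rounds, Duplicator combines winning strategies in two auxiliary games, one on $uv,u'v'$ and one on $\omega,I$. She answers objects and positions of the prefix in the first game. A position in the periodic part is a pair consisting of an index and a position of the period, and she answers its coordinates in the respective games. The order on pairs is lexicographic and predicates do not depend on the index, so she wins.

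The cofinality of $u'(v')^I$ is that of $I$, which Fact 1(d) lets us prescribe. For the first assertion take $u'v'=uv$. For the second choose $u'v'$ with $\kappa$ objects. ⊣

### 3.2 The axioms

For each $\sigma$ and $q$, the *recurrence axiom* $\mathsf R^\sigma_q$ is
$$
\exists t\exists s\Big(t\prec s\wedge\forall p\,\exists r\exists r'\big(p\prec r\wedge t\prec r\prec r'\wedge[t,r)\equiv_q^\sigma[t,s)\wedge[t,r')\equiv_q^\sigma[r,r')\big)\Big).
$$
It says that there are arbitrarily late instants $r$ with two properties. The history from $t$ to $r$ always has the same type, and the histories beginning at $t$ and at $r$ eventually become indistinguishable.

By Lemma 4(4), $\mathsf R^\sigma_q$ is a $\sigma$-sentence, so by Lemma 1 it can be written in the hybrid language. Note that $\mathsf R_{q+1}^\sigma$ implies $\mathsf R_q^\sigma$ in linear models.

## 4 Soundness and Completeness

### 4.1 Soundness

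**Theorem 6 (Soundness).** *Every recurrence axiom is true in every model on a long frame.*

*Proof.* Write $\equiv$ for $\equiv_q^\sigma$, and let $\mu$ be the number of its classes. By Lemma 4(3), $2^\mu<\mathrm{cf}(T)$.

Say that $t$ and $r$ *merge* if $[t,r')\equiv[r,r')$ for some $r'$ later than both. By Lemma 4(1), every instant after a witness $r'$ is again a witness. Hence merging is an equivalence relation.

Any $2^\mu$ instants have a strict upper bound $r'$. Since $2^\mu>\mu$, two of them begin equivalent intervals ending at $r'$, and so they merge. Thus there are fewer than $2^\mu$ merging classes, and one of them, $X$, is cofinal.

Fix $t\in X$ and sort the instants $r\in X$ after $t$ by the class of $[t,r)$. There are at most $\mu$ parts, so one part is cofinal. Any $s$ in that part witnesses $\mathsf R_q^\sigma$ together with $t$. ⊣

### 4.2 Completeness

A set $H$ of instants is *$(\sigma,q)$-homogeneous* if it is cofinal and all intervals $[t,s)$ with $t\prec s$ in $H$ are $\equiv_q^\sigma$-equivalent. If $H$ is named by a new nullary predicate, this is a first-order condition.

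**Lemma 7.** *Let $N$ be a countable linear model.*

1. *If $N\models\mathsf R_q^\sigma$, then $N$ has a $(\sigma,q)$-homogeneous set of order type $\omega$.*
2. *Let $t\prec s$ belong to a $(\sigma,q)$-homogeneous set and lie after the values of all nominals. Then the lasso $(-\infty,t)\,[t,s)^\omega$ agrees with $N$ on $\sigma$-sentences of rank at most $q$.*

*Proof.* (1) Let $t,s$ witness the axiom. By countability we can choose witnesses $r_0\prec r_0'\prec r_1\prec r'_1\prec\cdots$ that are cofinal. For $i<j$,
$$[r_i,r_j)=[r_i,r_i')[r_i',r_j)\equiv_q^\sigma[t,r_i')[r_i',r_j)=[t,r_j)\equiv_q^\sigma[t,s).$$
So $\{r_i:i<\omega\}$ is homogeneous.

(2) Choose a cofinal sequence $h_0\prec h_1\prec\cdots$ in the homogeneous set, with $h_0=t$. Then $N=(-\infty,t)\sum_{i<\omega}[h_i,h_{i+1})$, and each summand is equivalent to $[t,s)$. Apply Lemma 4(1) and (2). ⊣

The next theorem shows that a single recurrence axiom suffices for each sentence.

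**Theorem 8 (Completeness).** *Let $\Theta$ be a pure theory that implies linearity, and let $\gamma$ be a $\sigma$-sentence of rank at most $q$. The following are equivalent:*

1. *$\gamma$ has a model over $\mathrm{Long}(\Theta)$;*
2. *$\Theta\cup\{\gamma,\mathsf R_q^\sigma\}$ has a model;*
3. *$\Theta\cup\{\gamma\}$ is true in a countable lasso.*

*Proof.* Theorem 6 gives (1)⇒(2), and Lemma 5 gives (3)⇒(1).

Assume (2) and take a countable model. By Lemma 7(1) it has a $(\sigma,q)$-homogeneous set of type $\omega$. For each $p$, the relation $\equiv^\emptyset_p$ has finitely many classes. By Ramsey's theorem, some infinite, hence cofinal, subset of this set is also $(\emptyset,p)$-homogeneous.

By compactness, $\Theta\cup\{\gamma\}$ therefore has a countable model with a single set that is $(\sigma,q)$-homogeneous and $(\emptyset,p)$-homogeneous for every $p$. Form a lasso from two late members of that set. By Lemma 7(2) it satisfies $\gamma$ and every sentence of $\Theta$. ⊣

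## 5 Interpolation

### 5.1 The interpolation theorem

Theorem 8 does not by itself give interpolation. A refutation of $\alpha\wedge\beta$ may use a recurrence axiom that mixes the vocabularies of $\alpha$ and $\beta$, and such an axiom belongs to neither side. The following lemma removes the need for mixed axioms.

**Lemma 9 (Amalgamation).** *Let $N$ be a linear $(\sigma_1\cup\sigma_2)$-model satisfying $\mathsf R_q^{\sigma_1}$ and $\mathsf R_q^{\sigma_2}$ for all $q$. Then some lasso agrees with $N$ on all $\sigma_1$-sentences and on all $\sigma_2$-sentences.*

*Proof.* By Lemma 7(1) and compactness, $\mathrm{Th}(N)$ is consistent with the statements that $H_i$ is $(\sigma_i,q)$-homogeneous, for $i=1,2$ and all $q$. By Fact 1(c), we may assume that $N$ is countable and recursively saturated and has such sets $H_1,H_2$.

Choose instants
$$t_0\prec s_0\prec s_1\prec t_1\prec t_2\prec s_2$$
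after the values of all nominals, with $t_j\in H_1$ and $s_j\in H_2$. Put
$$u=(-\infty,t_0),\qquad a=[t_0,s_1),\qquad b=[s_1,t_1),\qquad a'=[t_1,s_2).$$
Then $ab=[t_0,t_1)$ and $ba'=[s_1,s_2)$. By Lemma 7(2), $u(ab)^\omega$ agrees with $N$ on all $\sigma_1$-sentences, and $ua(ba')^\omega$ agrees with $N$ on all $\sigma_2$-sentences.

Let $\sigma_0=\sigma_1\cap\sigma_2$. For every $q$, the homogeneity of $H_2$ and then that of $H_1$ give
$$
\begin{aligned}
a=[t_0,s_0)[s_0,s_1)&\equiv_q^{\sigma_0}[t_0,s_0)[s_0,s_2)\\
&=[t_0,t_2)[t_2,s_2)\equiv_q^{\sigma_0}[t_1,t_2)[t_2,s_2)=a'.
\end{aligned}
$$

We claim that $a$ and $a'$ are in fact isomorphic as $\sigma_0$-words. Call tuples $\bar r,\bar r'$ *matched* if $(a,\bar r)\equiv_q^{\sigma_0}(a',\bar r')$ for all $q$. We have just seen that the empty tuples are matched. Given matched tuples and a position $r$ of $a$, consider the conditions
$$y\in a'\ \wedge\ (a,\bar rr)\equiv_q^{\sigma_0}(a',\bar r'y)\qquad(q<\omega).$$
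By Lemma 4(4) they form a recursive set of formulas with finitely many parameters. The $q$th condition implies the earlier ones, and it is satisfiable because $(a,\bar r)\equiv_{q+1}^{\sigma_0}(a',\bar r')$. Recursive saturation gives a $y$ satisfying all of them. The same argument applies with $a$ and $a'$ exchanged. Since both are countable, back-and-forth yields an order isomorphism $f:a\to a'$ preserving $\sigma_0$-letters.

Define a $(\sigma_1\cup\sigma_2)$-word $c$ on the positions of $a$. At a position $r$, the predicates of $\sigma_1$ have the extensions they have at $r$ in $N$, and those of $\sigma_2$ have the extensions they have at $f(r)$. The two prescriptions agree on $\sigma_0$. Now put
$$W=ua(bc)^\omega,$$
with nominals and constants interpreted as in $N$. The $\sigma_1$-reduct of $W$ is $ua(ba)^\omega=u(ab)^\omega$, and its $\sigma_2$-reduct is isomorphic to $ua(ba')^\omega$. So $W$ is the required lasso. ⊣

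**Theorem 10 (Craig interpolation).** *For all pure theories $\Theta_1,\Theta_2$, the class*
$$K=\mathrm{Mod}(\Theta_1)\cup\mathrm{Long}(\Theta_2)$$
*has interpolation. In particular, so do $\mathrm{Mod}(\Theta)$ and $\mathrm{Long}(\Theta)$ for every pure $\Theta$. If the theories are recursively enumerable, an interpolant can be computed from each implication valid over $K$.*

*Proof.* We may add linearity to $\Theta_2$. Let $\alpha,\beta$ be sentences, with vocabularies $\sigma_1,\sigma_2$, that have no common model over $K$. The set
$$\Theta_2\cup\{\alpha,\beta\}\cup\{\mathsf R_q^{\sigma_1},\mathsf R_q^{\sigma_2}:q<\omega\}$$
is inconsistent. Otherwise Lemma 9 would give a lasso satisfying $\Theta_2\cup\{\alpha,\beta\}$, and Lemma 5 would turn it into a model on a long frame. The set $\Theta_1\cup\{\alpha,\beta\}$ is inconsistent too.

By compactness, there are $q$ and finite conjunctions $\theta_i$ of members of $\Theta_i$ such that neither of the pairs
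$$\big(\theta_1\wedge\alpha,\ \beta\big),\qquad\big(\theta_2\wedge\alpha\wedge\mathsf R_q^{\sigma_1},\ \beta\wedge\mathsf R_q^{\sigma_2}\big)$$
has a common model. Fact 1(a) supplies separators $\chi_1,\chi_2$ for these pairs, in the vocabulary $\sigma_1\cap\sigma_2$. Put
$$\chi=(\theta_1\wedge\chi_1)\vee(\neg\theta_1\wedge\chi_2).$$
Over frames satisfying $\theta_1$, the sentence $\chi_1$ separates $\alpha$ from $\beta$. The remaining frames of $K$ lie in $\mathrm{Long}(\Theta_2)$, where $\chi_2$ separates them by Theorem 6. Hence $\chi$ is a separator over $K$, and Lemma 1 applies.

The two special cases arise when one theory is inconsistent. For the last assertion, search simultaneously for $q,\theta_1,\theta_2$ and cut-free refutations of the two pairs. The search terminates by the argument above, and all the other steps are effective. ⊣

### 5.2 Classes of flows

Both converses rest on copying a flow into the object domain. A predicate is *rigid* in a model if its extension is the same at all instants. Fix a unary predicate $U$ and a binary predicate $\lhd$. A *copying sentence* is one implying that both are rigid, that $U\neq\emptyset$, and that ${\lhd}\subseteq U^2$. In its models, $(U,\lhd)$ is a flow made of objects.

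**Lemma 11.** *Let $K$ have interpolation, let $\mathcal C$ be a class of flows, and let $\alpha$ be a copying sentence. Suppose that each flow in $\mathcal C$ is elementarily equivalent to $(U,\lhd)$ in some model of $\alpha$ over $K$ with $D\setminus U$ infinite. If a sentence $\gamma$ has a model whose flow satisfies $\mathrm{Th}(\mathcal C)$, then in some model of $\alpha$ over $K$, $(U,\lhd)$ is the flow of a model of $\gamma$.*

*Proof.* Take a new unary predicate $V$, a new $(n+1)$-ary predicate for each $n$-ary predicate of $\gamma$, and a new constant for each nominal and constant of $\gamma$. Let $\beta$ be a copying sentence saying that:

- the new predicates are rigid and $V\ne\emptyset$;
- the new constants lie in $U$ or $V$, according to the sort of the symbols they replace;
- $\gamma$ holds when instants range over $U$, objects range over $V$, $\prec$ is read as $\lhd$, and the new symbols replace the old.

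The sentences $\alpha$ and $\beta$ share only $U$ and $\lhd$. It suffices to show that they have a common model over $K$. If they do not, they have a separator, of rank $q$ say.

Let $N$ be a countable model of $\gamma$ whose flow satisfies $\mathrm{Th}(\mathcal C)$. A single sentence describes this flow up to rank $q$, and its negation is not in $\mathrm{Th}(\mathcal C)$. So some flow in $\mathcal C$ agrees with that of $N$ up to rank $q$. Let $M_1\models\alpha$ be the model which the hypothesis provides for this flow. On the frame of $M_1$, build $M_2\models\beta$ by placing a copy of $N$ in $D$, leaving infinitely many objects outside $U$.

Duplicator wins the $q$-round game on the $\{U,\lhd\}$-reducts of $M_1$ and $M_2$. She copies instants, follows a winning strategy on the two flows $(U,\lhd)$, and respects equality outside $U$. This contradicts the existence of the separator. ⊣

Let $\alpha_{\mathrm{iso}}$ be the copying sentence saying that a further unary predicate, read as a relation between instants and objects, is an isomorphism from $(T,\prec)$ onto $(U,\lhd)$.

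**Theorem 12.** *Let $\mathcal C$ be any class of flows, and let $K$ consist of all frames whose flow is in $\mathcal C$. Then $K$ has interpolation if and only if $\mathrm{Log}(K)$ is the logic of an elementary class. In that case it is the logic of $\mathrm{Mod}(\mathrm{Th}(\mathcal C))$.*

*Proof.* Interpolation depends only on the logic, so Theorem 10 gives one direction.

Assume that $K$ has interpolation. Since all domains are allowed, $\alpha_{\mathrm{iso}}$ meets the hypothesis of Lemma 11. Let $\gamma$ be satisfiable over $\mathrm{Mod}(\mathrm{Th}(\mathcal C))$. By that lemma, $\gamma$ has a model whose flow is isomorphic to a member of $\mathcal C$, so $\gamma$ is satisfiable over $K$. As $K\subseteq\mathrm{Mod}(\mathrm{Th}(\mathcal C))$, the two logics coincide. ⊣

**Example 2.** With all domains allowed, the flow $(\mathbb Q,<)$ has interpolation, because every countable flow with the same theory is isomorphic to it. The flows $\mathbb N$, $\mathbb Z$ and $\mathbb R$ do not. On each of them the least upper bound principle is valid for the extension of a nullary predicate. It fails on the elementarily equivalent flows $\mathbb N+\mathbb Z$, $\mathbb Z+\mathbb Z$ and $\mathbb Q$, respectively.

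### 5.3 Classes of linear frames

By Theorem 12, a class with interpolation whose logic is not that of an elementary class must constrain the domain. We now classify a family of classes that may do so. Two linear frames with infinite domains are *similar* if they are elementarily equivalent, have the same cofinality, and have domains of the same size. A class of linear frames with infinite domains is *invariant* if it is closed under similarity.

**Lemma 13.** *For every intermediate frame $F$ there are sentences $\alpha,\beta$ such that:*

1. *every linear model of $\alpha\wedge\beta$ has a short frame;*
2. *$\alpha$ and $\beta$ have models, on frames similar to $F$, whose reducts to the shared vocabulary are elementarily equivalent.*

*Proof.* Let $F$ have cofinality $\lambda$ and a domain $D$ of size $\kappa$. Then $\kappa$ is infinite, and $\kappa<\lambda\le\beth_m(\kappa)$ for some $m\ge1$.

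*The sentences.* Take a unary predicate $S$ and nullary predicates $L_1,\dots,L_m$. In any linear model, assign to each instant $t$ a member $\mathrm{val}_i(t)$ of the $i$th iterated power set of the domain:
$$
\begin{aligned}
\mathrm{val}_1(t)&=\{x:S(t,x)\},\\
\mathrm{val}_{i+1}(t)&=\{\mathrm{val}_i(s):t\prec s,\ L_i(s),\ \text{and no }r\text{ with }t\prec r\prec s\text{ satisfies }L_{i+1}\}.
\end{aligned}
$$
Define $\mathrm{val}'_i$ in the same way from new predicates $S',L'_1,\dots,L'_m$. By induction on $i$ and extensionality, equality between two values of level $i$, primed or unprimed, is first-order definable.

Let $\beta$ say that $L'_m$ is cofinal, that $\mathrm{val}'_m$ is injective on $L'_m$, and that each of its values there equals $\mathrm{val}_m(t)$ for some $t\in L_m$. Then $\beta$ implies $\mathrm{cf}(T)\le|L_m|$. Let $\alpha$ say that a new unary predicate is the graph of an injection from $L_m$ into the domain. This gives (1), and the only shared symbol is $L_m$.

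*A model of $\beta$.* Code a set $X\subseteq D$ by a single position at which $L_1$ holds and $S$ has extension $X$. Code $X\in\mathcal P^{i+1}(D)$ by a position at which $L_{i+1}$ holds, followed by codes of the members of $X$ in some well-order. All predicates not mentioned are empty.

In a concatenation of codes of level $m$, every $L_i$-position with $i<m$ lies in a code of level $i+1$. That code is convex and has its head as its only $L_{i+1}$-position. By induction, $\mathrm{val}_i$ at the head of a code of level $i$ is therefore the coded set. Inserting blank positions does not change this.

Concatenate codes of $\lambda$ distinct members of $\mathcal P^m(D)$. The resulting word has an ordinal length $\delta$ of cofinality $\lambda$, and the heads of these codes are cofinal in it. By Lemma 2, choose a flow elementarily equivalent to that of $F$ with a cofinal subset of type $\delta+\delta$. With domain $D$ it forms a frame similar to $F$. Write the word on the first $\delta$ points of the subset and its primed version on the remaining points, leaving everything else blank. The result is a model $M$ of $\beta$ in which $L_m$ is false from some instant $t_0$ on.

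*A model of $\alpha$.* Take an elementary substructure of the $\{L_m\}$-reduct of $M$ that has size $\kappa$ and contains $D$ and $t_0$. Write it as $uw$, where $w$ begins at $t_0$ and so is blank. By Lemma 2, replace $w$ by an elementarily equivalent blank order $w'$ of cofinality $\lambda$. By Lemma 4(2), $uw'$ is elementarily equivalent to the $\{L_m\}$-reduct of $M$. In particular, its frame is similar to $F$. In it $L_m$ has at most $\kappa$ elements, so it expands to a model of $\alpha$. ⊣

**Theorem 14.** *Let $K$ be an invariant class, and let $K_s$ consist of its short frames. Then $K$ has interpolation if and only if it has the same logic as*
$$K^*=\mathrm{Mod}(\mathrm{Th}(K_s))\cup\mathrm{Long}(\mathrm{Th}(K)).$$

*Proof.* If the logics agree, Theorem 10 applies. Assume that $K$ has interpolation.

We first show that $K\subseteq K^*$. This is clear for short and long frames. Suppose that an intermediate $F\in K$ falsifies some $\theta\in\mathrm{Th}(K_s)$, and take $\alpha,\beta$ from Lemma 13. By part (1), $\neg\theta\wedge\alpha$ and $\beta$ have no common model over $K$. By part (2) and invariance, they have no separator over $K$. This is a contradiction, so $F\in\mathrm{Mod}(\mathrm{Th}(K_s))$.

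It remains to show that a sentence $\gamma$ satisfiable over $K^*$ is satisfiable over $K$. All frames in $K^*$ have infinite domains. We may therefore conjoin to $\gamma$ the statement that a new rigid predicate is an injective, non-surjective map of the domain to itself. Then every model of $\gamma$ has an infinite domain.

*Case 1: $\gamma$ has a model over $\mathrm{Mod}(\mathrm{Th}(K_s))$.* Let $\mathcal C$ be the class of flows of frames in $K_s$. By Lemma 2, each frame in $K_s$ is similar to one with $|T|\le|D|$. The latter lies in $K$ and carries a model of $\alpha_{\mathrm{iso}}$ with $D\setminus U$ infinite.

Lemma 11 now gives a frame $F\in K$ that carries a model of $\alpha_{\mathrm{iso}}$ and whose flow is the flow of a model $N$ of $\gamma$. The frame $F$ is short, since its instants inject into its domain. By Fact 1(b), the frame of $N$ is elementarily equivalent to $F$. So Lemma 2 turns $N$ into a model of $\gamma$ on a frame similar to $F$, and this frame is in $K$.

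*Case 2: $\gamma$ has a model over $\mathrm{Long}(\mathrm{Th}(K))$.* Let $\sigma$ and $q$ be the vocabulary and rank of $\gamma$. By Theorem 6, this model also satisfies $\mathsf R_q^\sigma$. Time may now be too large to copy into the domain, so we copy only a prefix and a period.

Let $B$ be a linear order with a distinguished element $b$, and write $B=uv$, where $v$ begins at $b$. Say that a map $f$ from a linear order $X$ to $B$ *unrolls* $(B,b)$ if:

- $I=f^{-1}(b)$ is a discrete ray;
- $f$ maps the part of $X$ before the first element of $I$ isomorphically onto $u$;
- the rest of $X$ is the union of the intervals $[i,i^+)$ between consecutive elements of $I$, and $f$ maps each of them isomorphically onto $v$.

These conditions are first-order, and they imply $X\cong uv^I$. Let $\alpha_{\mathrm{rep}}$ be a copying sentence saying, with new symbols, that $(B,b)$ is such an order on a set of objects, that $(T,\prec)$ and $(U,\lhd)$ are linear orders, and that each of the two has a map unrolling $(B,b)$. All the new predicates are declared rigid, except the one representing the map on $T$. By Lemma 5, the flows $(T,\prec)$ and $(U,\lhd)$ are elementarily equivalent in every model of $\alpha_{\mathrm{rep}}$.

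We check the hypothesis of Lemma 11 for $\alpha_{\mathrm{rep}}$ and the class of flows of frames in $K$. Let $F\in K$ have cofinality $\lambda$ and $\kappa$ objects. Its flow together with a one-element domain is a long frame. By Theorem 8, that flow is elementarily equivalent to the flow $uv^\omega$ of a countable lasso. Let $I$ be a discrete ray of cofinality $\lambda$. The frame with flow $uv^I$ and $\kappa$ objects is similar to $F$. It carries a model of $\alpha_{\mathrm{rep}}$ with $B\cong uv$, with $(U,\lhd)\cong uv^\omega$, and with $D\setminus U$ infinite, as required.

Apply Lemma 11 to $\gamma\wedge\mathsf R_q^\sigma$. We obtain $F'\in K$ whose flow is elementarily equivalent to that of a model of $\gamma\wedge\mathsf R_q^\sigma$. Both domains are infinite, so $\mathrm{Th}(F')\cup\{\gamma,\mathsf R_q^\sigma\}$ is consistent. By Theorem 8, a lasso satisfies $\mathrm{Th}(F')\cup\{\gamma\}$. By Lemma 5, $\gamma$ has a model on a frame similar to $F'$, and this frame is in $K$. ⊣

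**Corollary 15.** *Let $\kappa$ be infinite, let $\lambda$ be infinite and regular, and let $\Theta$ be a consistent first-order theory of linear orders without a last element. The class of frames with $\kappa$ objects whose flow satisfies $\Theta$ and has cofinality $\lambda$ has interpolation if and only if*
$$\lambda\le\kappa\qquad\text{or}\qquad\lambda>\beth_\omega(\kappa).$$
*Moreover, for each $n<\omega$, the class of all linear frames with $\mathrm{cf}(T)>\beth_n(|D|)$ lacks interpolation.*

*Proof.* Let $\Theta^+$ add to $\Theta$ the statements that the domain is infinite. If $\lambda\le\kappa$, the first class has the logic of $\mathrm{Mod}(\Theta^+)$, by Lemma 2. If $\lambda>\beth_\omega(\kappa)$, it has the logic of $\mathrm{Long}(\Theta^+)$, by Theorem 8 and Lemma 5. In both cases Theorem 10 applies.

Otherwise the class has no short frames and, by Lemma 2, contains an intermediate frame together with all frames similar to it. Lemma 13 then refutes interpolation. The same argument covers the classes in the last assertion, using a frame with $\aleph_0$ objects and cofinality $\beth_n(\aleph_0)^+$. ⊣

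## 6 Conclusion

The theorem of Indrzejczak and Zawidzki is the case of Theorem 10 in which there is no long part and the elementary part is closed under point-generated subframes. The elementary case also covers the geometric frame conditions they ask about, although we obtain interpolants by translation and not rule by rule.

The long case depends on having all finite levels of the power set hierarchy below the cofinality of time. By Proposition 3 and Corollary 15, the class of linear frames defined by (B) lacks interpolation, and no finite number of further exponentials restores it. Over linear frames $\mathsf A\varphi$ is equivalent to $\mathsf H\varphi\wedge\varphi\wedge\mathsf G\varphi$. Hence all our results on classes of linear frames also hold for first-order hybrid tense logic without descriptions.

Three problems remain. First, Theorems 12 and 14 do not classify all classes of frames. In particular, they leave out most classes that tie branching time to the domain. Second, our algorithm searches for a refutation with unmixed recurrence axioms. A direct transformation of tableaux that removes the mixed ones might give bounds on the size of interpolants. Finally, predicates occur in the recurrence axioms with both polarities, and we do not know whether the description-free logic of long frames has Lyndon interpolation.
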